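# Exact Control of Vlasov–Poisson Plasmas by an External Electric Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which states of a collisionless plasma can be reached exactly, in finite time, by an external field that depends only on time and position. On the line we answer this completely for smooth compactly supported states: any two that differ by an area-preserving diffeomorphism are joined by a smooth field in arbitrarily short time. Near a given trajectory, a field proportional to the defect suffices once every particle has passed a conjugate point, and this time is sharp. As a consequence, one time-dependent potential is an exact shortcut to adiabaticity for all energy shells below any given level. On a torus, in contrast, a Maxwellian or two-stream equilibrium disturbed by a potential field can never be made homogeneous again. In $\mathbb R^d$ with $d\ge2$, exact control with a bounded loss of derivatives is impossible. Our construction refits the control along the plasma's own rollout, a step that resembles online imitation learning.

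## 1 Introduction

Preparing a plasma or a particle beam in a prescribed state is a basic task of kinetic control. The state is a distribution over positions and velocities. The usual actuator is an electric field, which gives the same acceleration to all particles at one position.

Liouville's theorem imposes one restriction: the final state must be a volume-preserving rearrangement of the initial one. A controller with velocity-dependent Hamiltonians could produce any Hamiltonian rearrangement. For an electric field, the available general results are approximate [6]. The known exact controllability theorems use a different actuator, which creates and removes particles [2, 3].

Xia, Li and Mou [1] study stabilization under partial observation. They measure the control error against the field generated by the learner's own rollout. The self-consistent field then drops out, and the error acts as the force in a linear transport equation. Their algorithm refits the controller on each new rollout. They want this residual force to be small. We prescribe it instead, and ask:

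> *When can an electric field steer a Vlasov–Poisson plasma exactly to a given rearrangement of its initial state?*

Our contributions are as follows.

- We prove two obstructions: irreversibility on tori (Theorem 1) and unbounded loss of derivatives in dimension $d\ge2$ (Theorem 2).
- On the line, we prove local exact controllability under a sharp condition on the time (Theorem 3 and Proposition 1), and global exact controllability in any time (Theorem 4).
- We deduce exact shortcuts to adiabaticity between arbitrary single wells (Corollary 2).

Section 2 introduces the model, Section 3 states the results and the algorithm, and Section 4 lists what remains open. The proofs are in the appendices.

### 1.1 Related work

**Control of Vlasov and Liouville equations.** Glass [2] and Glass and Han-Kwan [3] obtain exact controllability with an interior source term. External fields are used for stabilization in [1, 4, 5], and feedback that cancels the self-consistent field appears in [5]. Building on Berger and Turaev [7], Kazandjian, Pozzoli and Sigalotti [6] prove approximate controllability by finitely many potentials. Their result holds for Hamiltonian maps on $\mathbb R^d$ and for densities in $L^p$ on $\mathbb T^d$. Borzì, Caponigro and Vicari [8] note that exact steering by a potential requires the rearrangement to be realizable by a mechanical flow. Theorem 4 shows that this always holds on compact subsets of the phase plane. The exact result of Agrachev and Caponigro [9] uses controls that depend on the whole state.

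**Shortcuts to adiabaticity.** A slow change of a trap preserves the action of each particle, and a shortcut achieves this in finite time. Jarzynski [10] treats all energy shells, using a momentum-dependent Hamiltonian. Potentials suffice for scale-invariant driving [11], and further solvable families come from the dispersionless KdV hierarchy [12]. For general wells, the potential of Jarzynski, Deffner, Patra and Subaşı [13] treats one chosen shell.

**Sources of the methods.** Combining a Radon transform with Nash–Moser iteration goes back to Guillemin [14]. The closest earlier argument is [15], which realizes near-identity symplectic disc maps by geodesic flows on nearly round spheres. Theorem 3 with a harmonic reference force is its analogue for Newton's equation. Here the reference force is arbitrary, and we also obtain the sharp time and a global statement. Our analysis of the normal operator follows standard integral geometry [16], and its inversion uses compactness and uniqueness as in [17]. The last step of Theorem 1 adapts E. Hopf's rigidity argument in the form given by Bialy and Polterovich [18]. Theorem 2 uses entropy counting, as Shirikyan [19] does for the Euler equations.

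## 2 Preliminaries: Vlasov–Poisson System and Residual Force

### 2.1 Vlasov–Poisson equations

For $x\in\mathbb R^d$ or $\mathbb T^d$ and $v\in\mathbb R^d$, consider
$$
\partial_tf+v\cdot\nabla_xf-(E[f]+H)\cdot\nabla_vf=0,\qquad \nabla\cdot E[f]=n-\int f\,dv. \tag{1}
$$
The control is $H(t,x)$, and $E[f]$ is a gradient. On the torus, $n$ is the mean density. On $\mathbb R^d$, $E[f]$ is the Coulomb field of $f$ plus a fixed smooth Lipschitz background field. The sign of the interaction plays no role.

### 2.2 The residual force along the rollout

A force $F(t,x)$ is *admissible* if it is $C^2$ apart from finitely many jumps in time, and $\nabla_xF$ is bounded. Write $z=(x,v)$, and let $\Phi^F_t=(X_t,V_t)$ be the flow of $\ddot x=F(t,x)$. We consider solutions of (1) whose residual force $F=-(E[f]+H)$ is admissible.

**Lemma 1 (Rollout reduction, after [1]).** *Every such solution satisfies $f_t=f_0\circ(\Phi_t^F)^{-1}$. Conversely, let $f_0\in C_c^\infty$ and let $F\in C^k$ be admissible. Then*
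$$
f_t=f_0\circ(\Phi^F_t)^{-1},\qquad H=-E[f]-F \tag{2}
$$
*is a solution of (1) of class $C^k$.*

Both claims follow from the method of characteristics. The field $E[f]$ is $C^k$ because the Coulomb kernel is locally integrable. Below, *area-preserving* means $\det D\Psi=1$, and $|\cdot|_s$ is the $C^s$ norm.

## 3 Theoretical results and algorithms

### 3.1 Limitations of electric control

**Theorem 1 (Irreversibility on the torus).** *Let $\mu\in C^\infty(\mathbb R^d)$ satisfy $\det\nabla^2\mu\ne0$ on a dense set. Let $F=-\nabla U$ be admissible on $[0,T]\times\mathbb T^d$, and let $f_0=\mu(v)$. If $f_T$ is independent of $x$, then $F\equiv0$.*

See Appendix A.1 for the proof.

**Remark 1 (Scope).** The hypothesis holds for every nonzero analytic $\mu\ge0$ vanishing at infinity. Indeed, the image of $\nabla\mu$ contains a ball, so the analytic function $\det\nabla^2\mu$ is not identically zero. A spatially uniform force can be removed by passing to an accelerated frame. For $d=1$ the theorem therefore rules out every nonuniform force.

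**Interpretation.** A weak pulse takes $\mu$ to a nearby Hamiltonian rearrangement. No potential field, of any size or duration, brings that state back. Even local exact controllability thus fails on the torus, although approximate controllability holds [6].

**Theorem 2 (Loss of derivatives for $d\ge2$).** *Let $d\ge2$ and $0\ne f_0\in C_c^\infty(\mathbb R^{2d})$. Let $k\ge2$ and $1\le r<2dk/(d+1)$ be integers. There are compactly supported symplectic $C^r$ diffeomorphisms $\Psi$, arbitrarily $C^r$-close to the identity, such that no admissible $C^k$ force takes $f_0$ to $f_0\circ\Psi^{-1}$ in any time.*

See Appendix A.2. In particular, there is no $\ell$ such that, for every $k$, forces in $C^k$ reach all targets in $C^{k+\ell}$. On the line there is one.

### 3.2 Exact controllability on the line

Let $d=1$. Fix a smooth admissible reference force $\bar F$ on $[0,T]\times\mathbb R$, with flow $\bar\Phi_t=(\bar X_t,\bar V_t)$. Let $\Omega\subset\mathbb R^2$ be a compact domain diffeomorphic to a closed disc.

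**Assumption 1 (Conjugate points).** *For every $z\in\Omega$, the function $t\mapsto\partial_v\bar X_t(z)$ vanishes somewhere in $(0,T)$.*

**Theorem 3 (Local exact controllability).** *There is an absolute integer $\ell$ with the following property. Under Assumption 1 there are $\epsilon_*,C>0$ such that, for every area-preserving $\Psi:\Omega\to\mathbb R^2$ with $|\Psi-\bar\Phi_T|_\ell\le\epsilon_*$, some $G\in C_c^2((0,T)\times\mathbb R)$ satisfies*
$$
\Phi_T^{\bar F+G}=\Psi\ \text{ on }\Omega,\qquad |G|_2\le C|\Psi-\bar\Phi_T|_\ell .
$$
*If $\Psi\in C^{k+\ell}$ with $2\le k\le\infty$, then $G\in C^k$.*

**Proposition 1 (The time is sharp).** *Suppose that $\partial_v\bar X_t(z_0)\neq0$ for all $t\in(0,T]$ at some $z_0\in\Omega$. Then the conclusion of Theorem 3 fails, whichever integer replaces $\ell$.*

See Appendices B.1–B.3.

**Proof sketch.** To first order, a potential $W(t,x)$ acts through the function $\int_0^TW(t,X_t(z))\,dt$. This is the adjoint of a Radon transform over the curves $\{X_t=x\}$. Assumption 1 says that these curves pass through each point in every direction, which makes the normal operator elliptic. The moment equations make it injective. A smoothed Newton iteration then removes the nonlinear error.

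**Theorem 4 (Global exact realization).** *Let $T>0$, $2\le k\le\infty$, and let $\mathcal K\subset\mathbb R^2$ be compact. For every area-preserving $C^{k+\ell}$ diffeomorphism $\Psi$ of $\mathbb R^2$, there is an admissible $F\in C^k$ with $\Phi^F_T=\Psi$ on $\mathcal K$. Near $t=0$ and $t=T$, $F$ can be chosen to equal any prescribed smooth admissible forces.*

See Appendix B.4. Lemma 1 now answers our question on the line.

**Corollary 1 (The reachable set).** *Let $f_0,f_1\in C_c^\infty(\mathbb R^2)$ and $T>0$. A smooth solution of (1) joins $f_0$ to $f_1$ in time $T$ if and only if $f_1=f_0\circ\Psi^{-1}$ for a smooth area-preserving diffeomorphism $\Psi$.*

The force $F$ does not depend on $f_0$. Thus the feedback law (2), which reads only the spatial density, performs the rearrangement $\Psi$ on every state supported in $\mathcal K$.

Call $U\in C^\infty(\mathbb R)$ a *single well* if $U\to\infty$ at infinity, $U''$ is bounded, and $U$ has exactly one critical point, which is nondegenerate. Let $I_U(z)$ be the area enclosed by the level curve of $v^2/2+U(x)$ through $z$.

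**Corollary 2 (Exact shortcuts to adiabaticity).** *Let $U_0,U_1$ be single wells and $T,I_*>0$. There is a smooth potential $U(t,x)$, equal to $U_0$ near $t=0$ and to $U_1$ near $t=T$, whose flow satisfies*
$$
I_{U_1}(\Phi_T(z))=I_{U_0}(z)\qquad\text{whenever } I_{U_0}(z)\le I_*.
$$

See Appendix B.5.

**Remark 2 (Confined equilibria).** Let $f_*\in C_c^\infty$ be an uncontrolled steady state whose potential is a single well. Take for $\Omega$ an energy sublevel set with $\operatorname{supp}f_*$ in its interior. On a nonconstant orbit, $\bar V_t$ solves the same Jacobi equation as $\partial_v\bar X_t$ and vanishes twice per period. At the bottom of the well, $\partial_v\bar X_t$ is a sine. By Sturm separation, Assumption 1 holds once $T$ exceeds the supremum of the periods in $\Omega$. For area-preserving $\psi$ near the identity, Theorem 3 with $\Psi=\bar\Phi_T\circ\psi$ then steers $f_*\circ\psi$ exactly to $f_*$, with $|H|_0\le C|\psi-\mathrm{id}|_\ell$.

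### 3.3 An online refitting algorithm

Start from $G_0=0$ and put $N_n=2^{(3/2)^n}$. Round $n$ has four steps.

1. **Roll out** the force $\bar F+G_n$, and record the defect $e_n=\Psi-\Phi_T^{\bar F+G_n}$.
2. **Label** the rollout with a velocity-dependent Hamiltonian $h_n(z)$ that would remove $e_n$ to first order.
3. **Fit** a potential $W_n$ so that $\int_0^TW_n(t,X_t(z))\,dt=h_n(z)$ along the current characteristics.
4. **Update** $G_{n+1}=G_n+S_{N_n}\partial_xW_n$, where $S_N$ smooths at frequency $N$.

This is a Nash–Moser scheme, arranged like DAgger [20] as used in [1]. Fitting along the reference characteristics would leave an error of order $|X-\bar X|\,|\partial_xW_n|$, which is not small relative to $W_n$ at high frequency. Fitting along the rollout removes that error.

## 4 Conclusion

For smooth compactly supported plasmas on the line, Liouville's theorem is the only obstruction to exact control by an electric field. Periodicity and higher dimension each add another.

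We leave three questions open. Theorem 2 does not decide whether every $C^\infty$ target in $\mathbb R^d$, $d\ge2$, is reached by a $C^\infty$ force. Our positive results cover compact sets, and hence bounded ranges of energy. Finally, we have not determined the smallest loss $\ell$.

## Appendix A. Proof of results in Section 3.1

### A.1 Proof of Theorem 1

**Step 1: Horizontal tori end horizontal.** Write $f_T=\nu(v)$, so that $\mu=\nu\circ\Phi_T$. Since $\Phi_T$ is symplectic, $\{V_T,\mu\}=\{v,\nu\}\circ\Phi_T=0$. That is,
$$\nabla\mu(v)\cdot\nabla_xV_T=0 .$$
By hypothesis, $\nabla\mu(v)$ has rationally independent components for a dense set of $v$. Lines in such directions are dense in $\mathbb T^d$, so $\partial_xV_T\equiv0$ by continuity. Hence $\partial_xX_T$ is invertible. For each $c$, the map $x\mapsto X_T(x,c)$ is a local diffeomorphism of $\mathbb T^d$, so its lift is a diffeomorphism of $\mathbb R^d$.

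**Step 2: The matrix $\partial_xX_t$ is always invertible.** Fix $c,y\in\mathbb R^d$. The action
$$
c\cdot\gamma(0)+\int_0^T\big(\tfrac12|\dot\gamma|^2-U(t,\gamma)\big)\,dt
$$
attains its minimum over $H^1$ curves with $\gamma(T)=y$. A minimizer solves Newton's equation with $\dot\gamma(0)=c$. By Step 1 there is exactly one such solution. Thus every trajectory is a minimizer, and its second variation
$$\int_0^T\big(|\dot\eta|^2-\nabla^2U\,\eta\cdot\eta\big)\,dt$$
is nonnegative when $\eta(T)=0$.

Suppose $\eta(t)=\partial_xX_t\,a$ vanishes at some $t_0\in(0,T)$. Since $\dot\eta(0)=0$, integration by parts shows that $\eta\mathbf 1_{[0,t_0]}$ has zero second variation. It therefore minimizes this quadratic form and solves the Jacobi equation. It vanishes on $[t_0,T]$, hence everywhere, so $a=0$.

**Step 3: The Riccati inequality.** Define $w(t,\Phi_t(z))=\partial_xV_t(\partial_xX_t)^{-1}(z)$. This matrix is symmetric and vanishes at $t=0$ and $t=T$. With $\mathcal D=\partial_t+v\cdot\nabla_x-\nabla U\cdot\nabla_v$, it satisfies $\mathcal Dw+w^2+\nabla^2U=0$. Its trace $\omega$ therefore obeys
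$$
\mathcal D\omega+\omega^2/d+\Delta U\le0 .
$$
Multiply by $\phi^2$, where $\phi$ is smooth with compact support in $v$. Integrating by parts in $(t,x,v)$ and completing the square gives
$$
\int\phi^2\Delta U\le d\int(\mathcal D\phi)^2. \tag{3}
$$
Take $\phi=\chi\big(\epsilon(|v|^2/2+\tilde U)\big)$. Here $\tilde U(t,x)$ is smooth, and $\chi$ is smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Then (3) reads
$$
-\int(\chi^2)'\,\nabla\tilde U\cdot\nabla U\le d\epsilon\int(\chi')^2\big(\partial_t\tilde U+v\cdot\nabla(\tilde U-U)\big)^2 .
$$
Substitute $v=\epsilon^{-1/2}v'$ and let $\epsilon\to0$. We obtain
$$
\iint\nabla\tilde U\cdot\nabla U\,dx\,dt\le C_{d,\chi}\iint|\nabla(\tilde U-U)|^2\,dx\,dt .
$$
Letting $\tilde U\to U$ in $L^2_tH^1_x$ gives $\nabla U=0$. ∎

### A.2 Proof of Theorem 2

**Step 1: Counting reachable states.** For $M\in\mathbb N$, consider times $T\in[1/M,M]$ and forces with $|F(t,0)|+|\nabla_xF|\le M$. Their flows are uniformly bi-Lipschitz, and the positions of trajectories from $\operatorname{supp}f_0$ stay in a fixed ball. Let $\mathcal R_{M,M'}$ be the uniform closure of the final states obtained when, in addition, $|F|_k\le M'$ over that ball.

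Rescale time to $[0,1]$. By Grönwall's inequality, the final state is Lipschitz in $(T,F)$ for the supremum norms. A bounded subset of $C^k$ on a ball or cylinder of dimension $d+1$ is covered by $\exp(C\epsilon^{-(d+1)/k})$ uniform $\epsilon$-balls [21]. The same bound therefore holds for $\mathcal R_{M,M'}$.

**Step 2: Counting targets.** Near a regular point of $f_0$, choose Darboux coordinates $(q,p)$ with $f_0=p_1$. Let $\mathcal B$ be a small closed ball in the space of $C^{r+1}$ functions supported in a coordinate cube. For $h\in\mathcal B$, the relations
$$p=P+\partial_qh(q,P),\qquad Q=q+\partial_Ph(q,P)$$
define a compactly supported symplectic $C^r$ diffeomorphism $\Psi_h:(q,p)\mapsto(Q,P)$ near the identity. The state $f_h=f_0\circ\Psi_h^{-1}$ depends continuously on $h$, and
$$
f_h\big(q+\partial_Ph(q,P),P\big)=P_1+\partial_{q_1}h(q,P). \tag{4}
$$

Suppose every $f_h$ is reachable. By Baire's theorem, some ball in $\mathcal B$, with centre $h_0$, is mapped into one $\mathcal R_{M,M'}$. Fix a bump function $\varphi$ whose gradient at $0$ is the unit vector in the $q_1$ direction. For a small fixed $c>0$, that ball contains all the functions
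$$
h_0+c\,\sigma^{r+1}\sum_j\pm\varphi\big((\cdot-\zeta_j)/\sigma\big),
$$
where the sum has at least $c\sigma^{-2d}$ terms with disjoint supports. Evaluating (4) at the points $\zeta_j$ shows that different sign patterns give states at distance at least $2c\sigma^r$. Step 1 then yields $\sigma^{-2d}\le C\sigma^{-r(d+1)/k}$, which is false as $\sigma\to0$. ∎

## Appendix B. Proof of results in Section 3.2

All $C^s$ norms are taken on fixed compact sets. We use the standard tame inequalities [22, Part II]:
$$
|u|_j\le C|u|_0^{1-j/s}|u|_s^{j/s},\qquad |uw|_s\le C(|u|_s|w|_0+|u|_0|w|_s),
$$
$$
|u\circ\phi|_s\le C(|u|_s+|u|_1|\phi|_s),\qquad |\phi^{-1}|_s\le C(1+|\phi|_s).
$$
The third requires a bound on $|\phi|_1$, and the fourth also one on $|\phi^{-1}|_1$. The letter $b\ge2$ denotes an absolute integer, which we enlarge finitely many times. Constants may depend on $\bar F$, $T$ and $\Omega$.

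### B.1 Proof of Theorem 3

For smooth $G$ with $|G|_b\le1$, write $\Phi_t=(X_t,V_t)=\Phi_t^{\bar F+G}$ and $\mathcal P(G)=\Phi_T|_\Omega$. The map $\bar\Phi_t^{-1}\circ\Phi_t$ is the flow of a vector field linear in $G$. The tame inequalities and Grönwall's inequality give, jointly in $(t,z)$,
$$
|\Phi-\bar\Phi|_s\le C_s|G|_{s+b}. \tag{5}
$$
Grönwall's inequality also gives $|D\mathcal P(G)G'|_0\le C|G'|_0$ and, for $|G'|_1\le1$,
$$
|\mathcal P(G+G')-\mathcal P(G)-D\mathcal P(G)G'|_0\le C|G'|_1^2. \tag{6}
$$
Define two operators, which are transposes of each other:
$$
B_GW(z)=\int_0^TW(t,X_t(z))\,dt,\qquad R_Gu(t,x)=\int u\big(\Phi_t^{-1}(x,v)\big)\,dv .
$$
Put $\nabla^\perp=(-\partial_v,\partial_x)$. Since $\det D\Phi_t=1$, the matrix $(D\Phi_t)^{-1}$ maps $(0,1)$ to $\nabla^\perp X_t$. Variation of constants gives
$$
D\mathcal P(G)\,\partial_xW=D\Phi_T\,\nabla^\perp B_GW. \tag{7}
$$

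**Lemma 2 (Exact fit along the rollout).** *Under Assumption 1, there are $\delta\in(0,1]$ and a compact set $\mathcal Q\subset(0,T)\times\mathbb R$ with the following property. For smooth $G$ with $|G|_b\le\delta$ and $h\in C^b(\Omega)$, there is $W$ supported in $\mathcal Q$ such that $B_GW=h$ on $\Omega$ and, for all $s\ge0$,*
$$
|W|_s\le C_s\big(|h|_{s+b}+|G|_{s+b}|h|_b\big).
$$

See Appendix B.2 for the proof.

**Step 1: One correction.** Let $e=(e^1,e^2)=\Psi-\mathcal P(G)$ and $\alpha=e^2\,dX_T-e^1\,dV_T$. The equation $D\Phi_T\nabla^\perp h=e$ is equivalent to $dh=\alpha$. Both $\Psi$ and $\Phi_T$ preserve area, so $d\alpha=de^1\wedge de^2$.

Let $\mathcal I$ be the Poincaré homotopy operator of $\Omega$. It is bounded on each $C^s$ and satisfies $\alpha=d\mathcal I\alpha+\mathcal Id\alpha$. Apply Lemma 2 to $h=\mathcal I\alpha$ and put $\Gamma=\partial_xW$. By (5) and (7), after a last enlargement of $b$,
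$$
|e-D\mathcal P(G)\Gamma|_0\le C|e|_1^2,\qquad |\Gamma|_s\le C_s\big(|e|_{s+b}+|G|_{s+b}|e|_b\big). \tag{8}
$$

Let $S_N$ be a smooth Fourier cutoff at frequency $N$, followed by multiplication by a fixed function in $C_c^\infty((0,T)\times\mathbb R)$ equal to $1$ on $\mathcal Q$. For $u$ supported in $\mathcal Q$ and $j\le s$,
$$|S_Nu|_s\le C_sN^{s-j}|u|_j,\qquad |u-S_Nu|_0\le C_sN^{-s}|u|_s .$$
We iterate $G_{n+1}=G_n+S_{N_n}\Gamma_n$, with $N_0=2$ and $N_{n+1}=N_n^{3/2}$. Set
$$\ell=32b,\qquad \epsilon_s=|\Psi-\bar\Phi_T|_s,\qquad \epsilon=\epsilon_\ell,\qquad x_n=|e_n|_0 .$$
We prove by induction that, for a fixed $A$ and small $\epsilon$,
$$
|G_n|_{2b}\le\delta,\qquad x_n\le A\epsilon N_n^{-10b}. \tag{9}
$$
This holds for $n=0$ if $A\ge2^{10b}$. Assume it up to $n$.

**Step 2: High norms.** For $s\ge2b$, put $M_j=\epsilon_s+|G_j|_s$. By (5), $|e_j|_b\le C$ and $|e_j|_{s-b}\le C_sM_j$. By (8), $|\Gamma_j|_{s-2b}\le C_sM_j$, so $M_{j+1}\le C_sN_j^{2b}M_j$. Since $\prod_{j<n}N_j\le N_n^2$ and $C_s^n\le C_s'N_n^b$, we obtain for all $s\ge0$
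$$
|e_n|_s+|\Gamma_n|_s\le C_sN_n^{5b}\epsilon_{s+2b}. \tag{10}
$$

**Step 3: Low norms.** Use (8), and interpolate between orders $0$ and $20b$:
$$
|\Gamma_n|_1\le C|e_n|_{2b}\le Cx_n^{0.9}(N_n^{5b}\epsilon)^{0.1}\le CA\epsilon N_n^{-8b}.
$$
The same interpolation applied to $\Gamma_n$ gives $|\Gamma_n|_{2b}\le CA\epsilon N_n^{-6b}$. Summing over the rounds, $|G_{n+1}|_{2b}\le CA\epsilon\le\delta$. Next, (6), (8) and (10) give
$$
x_{n+1}\le C|e_n|_{2b}^2+C|\Gamma_n-S_{N_n}\Gamma_n|_0\le CN_n^b\epsilon^{0.2}x_n^{1.8}+C_sN_n^{5b-s}\epsilon_{s+2b}. \tag{11}
$$
For $s=30b$, the right side is at most $(CA^{1.8}\epsilon+C)\,\epsilon N_{n+1}^{-10b}$. Choosing $A$ large and then $\epsilon_*$ small closes the induction. Thus $G_n\to G$ in $C^{2b}$, with $|G|_2\le C\epsilon$ and $\mathcal P(G)=\Psi$.

**Step 4: Regularity.** Suppose $\Psi\in C^{k+\ell}$ with $k$ finite. Put $s=k+30b$ and $q=\frac23(s-5b)$. By (9) and (11),
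$$x_{n+1}\le Cx_n^{1.7}+O(N_{n+1}^{-q}).$$
A bound $x_n=O(N_n^{-p})$ therefore improves to the exponent $\min(17p/15,q)$. After finitely many improvements, $x_n=O(N_n^{-q})$. Interpolating with (10) gives
$$|\Gamma_n|_0\le C|e_n|_b=O(N_n^{b-q})=O(N_n^{-s/2}).$$
Hence
$$
|\Gamma_n|_k\le C|\Gamma_n|_0^{30b/s}|\Gamma_n|_s^{k/s}=O(N_n^{-10b}),
$$
and $G\in C^k$. The iteration does not depend on $k$, so the case $k=\infty$ follows. ∎

### B.2 Proof of Lemma 2

The vector $\theta_t=\nabla_z\bar X_t$ starts at $(1,0)$ and satisfies $\theta_t\wedge\dot\theta_t=\det D\bar\Phi_t=1$. Its argument is strictly increasing, and Assumption 1 says that $\arg\theta_T>\pi$ on $\Omega$. By compactness, there are a bounded neighbourhood $O$ of $\Omega$ and a function $0\le\beta\in C_c^\infty(0,T)$ such that
$$
\sum_{t:\ \theta_t(z)\parallel\xi}\beta(t)>0\qquad\text{for all } z\in\overline O,\ \xi\ne0. \tag{12}
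$$
Choose $\chi\in C_c^\infty(O;[0,1])$ equal to $1$ on $\Omega$, and set
$$
L_G=\chi B_G\,\beta|\partial_x|\,R_G\chi+(1-\chi).
$$
For smooth $u$, the first term of $L_Gu$ is the iterated integral
$$
\frac1{2\pi}\iiint e^{i\lambda\phi}\,|\lambda|\,\beta(t)\chi(z)\chi(z')u(z')\,dz'\,d\lambda\,dt,\qquad \phi=X_t(z)-X_t(z').
$$
Split it with a cutoff $\psi(z-z')$ that has small support and equals $1$ near $0$.

**Step 1: Away from the diagonal.** The flow is uniformly bi-Lipschitz and $\dot\phi=V_t(z)-V_t(z')$. So there is $c>0$ such that, on the support of $1-\psi$, $|\phi|<c$ implies $|\dot\phi|>c$.

The convolution kernel of $|\partial_x|$ is $m_1+m_2$, where $m_2$ is smooth and $m_1$ is a distribution of order at most two supported in $[-c/2,c/2]$. This part of the operator therefore has kernel
$$
K_G=\chi(z)\chi(z')(1-\psi)\Big(\int\beta\,m_2(\phi)\,dt+\langle m_1,p\rangle\Big),\qquad p(y)=\sum_{t:\ \phi=y}\frac{\beta(t)}{|\dot\phi|}.
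$$
For $|y|<c$ the roots are uniformly simple and bounded in number. They depend smoothly on $(y,z,z')$, so $K_G$ is smooth.

**Step 2: Near the diagonal.** Write $\phi=\vartheta\cdot(z-z')$, where
$$\vartheta=\int_0^1\nabla X_t\big(z'+s(z-z')\big)\,ds .$$
If the support of $\psi$ is small, then $\vartheta\wedge\dot\vartheta\ge\frac12$ there. The substitution $\xi=\lambda\vartheta$ has Jacobian $|\lambda|\,\vartheta\wedge\dot\vartheta$. It turns this part into
$$
\mathrm{Op}(a_G)u(z)=\frac1{2\pi}\iint e^{i\xi\cdot(z-z')}a_G\,u(z')\,dz'\,d\xi,\qquad a_G=\chi(z)\chi(z')\psi\sum_{t:\ \vartheta\parallel\xi}\frac{\beta(t)}{\vartheta\wedge\dot\vartheta}.
$$
To justify the substitution, insert $e^{-\kappa^2\lambda^2|\vartheta|^2}$, integrate by parts in $z'$, and let $\kappa\to0$.

The amplitude $a_G$ is a smooth function of $(z,z',\arg\xi)$. Apply the tame inequalities to the roots in Steps 1 and 2, and use (5). This gives
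$$
|a_G|_s+|K_G|_s\le C_s(1+|G|_{s+b}). \tag{13}
$$
The roots also depend continuously on $G$. After enlarging $b$, we have $a_G\to a_0$ in $C^6$ and $K_G\to K_0$ uniformly as $|G|_b\to0$.

Expand any such amplitude in a Fourier series in its five variables. Each term gives the unitary multiplier $e^{ij\arg\xi}$ between two bounded multiplication operators. Hence
$$
\|\mathrm{Op}(a)\|_{L^2\to L^2}\le C|a|_6 . \tag{14}
$$

**Step 3: Invertibility.** The operator $L_0$ is a self-adjoint pseudodifferential operator of order zero. It differs from the identity by an operator with compactly supported kernel. Its principal symbol $2\pi a_0(z,z,\xi)+1-\chi(z)$ is positive by (12). Thus $L_0$ is Fredholm on $L^2(\mathbb R^2)$, and its null space consists of smooth functions.

Suppose $L_0u=0$. Then
$$
0=\int\beta\,\big\||\partial_x|^{1/2}R_0(\chi u)\big\|_{L^2_x}^2\,dt+\int(1-\chi)|u|^2 .
$$
So $u=\chi u$ has compact support, and $R_0u=0$ on an interval of times. The moments $\rho_j=\int v^j\,u\circ\bar\Phi_t^{-1}\,dv$ have compact support in $x$ and satisfy
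$$
\partial_t\rho_j+\partial_x\rho_{j+1}=j\bar F\rho_{j-1}.
$$
Since $\rho_0=0$ on that interval, all $\rho_j$ vanish there by induction. The Weierstrass theorem gives $u=0$.

Therefore $L_0$ is invertible. By (14), $\|L_G^{-1}\|_{L^2\to L^2}\le C$ for $|G|_b\le\delta$, if $\delta$ is small.

**Step 4: Tame bounds.** Extend $h$ to a compactly supported $\tilde h$ by an extension operator bounded on every $C^s$. Put $u=L_G^{-1}\tilde h$, and let $\|\cdot\|_s$ be the $L^2$ Sobolev norm. By (13) and (14), the conjugates of $L_G$ by translations form a norm-smooth family of invertible operators. So $u$ has as many $L^2$ derivatives as $\tilde h$.

We have $[\partial_z,\mathrm{Op}(a)]=\mathrm{Op}((\partial_z+\partial_{z'})a)$, and likewise for $K_G$. Differentiating $L_Gu=\tilde h$ and enlarging $b$ gives
$$
\|u\|_s\le C_s\|\tilde h\|_s+C_s\sum_{j=1}^s(1+|G|_{j+b})\|u\|_{s-j}.
$$
We may assume $|G|_{b+1}\le1$. By interpolation, the last term is then at most $\frac12\|u\|_s+C_s(1+|G|_{s+b})\|u\|_0$. Hence
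$$\|u\|_s\le C_s\big(|h|_s+|G|_{s+b}|h|_0\big).$$

Finally, put $W=\zeta(x)\beta(t)|\partial_x|R_G(\chi u)$, where $\zeta$ is a fixed cutoff equal to $1$ on all the sets $X_t(\overline O)$. On $\Omega$ we have $B_GW=L_Gu=h$. The bound on $W$ follows from Sobolev embedding, the tame inequalities, and the fact that $|\partial_x|$ maps compactly supported $C^{s+2}$ functions boundedly into $C^s$. ∎

### B.3 Proof of Proposition 1

The hypothesis says that $\arg\theta_T(z_0)<\pi$. So there are a ball in $\Omega$ and a vector $\xi$ such that $\xi\wedge\theta_t\ne0$ on that ball for all $t\in[0,T]$. Let $h=\varphi(z)\cos(\lambda\xi\cdot z)$, where $\varphi\ne0$ is a smooth bump in the ball. The phase is nonstationary along each curve $\{\bar X_t=x\}$. Thus $R_0h=O(\lambda^{-m})$ for every $m$.

Let $\Psi_\epsilon$ be the time-$\epsilon$ flow of $\nabla^\perp h$ followed by $\bar\Phi_T$. If the conclusion of Theorem 3 held, then for small $\epsilon$ this map would be realized by some $G_\epsilon$ with $|G_\epsilon|_2\le C\epsilon\lambda^{\ell+1}$. Let $W_\epsilon$ be a primitive of $G_\epsilon/\epsilon$ in $x$.

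By (6) and (7), $\nabla(B_0W_\epsilon-h)\to0$ uniformly on $\Omega$ as $\epsilon\to0$. After adding a constant to $W_\epsilon$, we have $B_0W_\epsilon\to h$ and $|W_\epsilon|_0\le C\lambda^{\ell+1}$. Then
$$
\int h^2=\lim_{\epsilon\to0}\iint W_\epsilon\,R_0h=O(\lambda^{-1}).
$$
This is impossible, because $\int h^2\to\frac12\int\varphi^2$ as $\lambda\to\infty$. ∎

### B.4 Proof of Theorem 4

**Step 1: Endpoints.** On $[0,T/3]$, interpolate smoothly from the prescribed initial force to $-x$. On $[2T/3,T]$, interpolate from $-x$ to the prescribed final force. Both flows are smooth area-preserving diffeomorphisms, and we absorb them into $\Psi$ and $\mathcal K$. It remains to realize $\Psi$ in time $T/3$ by a force equal to $-x$ near both ends.

**Step 2: Factorization.** The maps $z\mapsto(\Psi(\sigma z)-\Psi(0))/\sigma$ join $D\Psi(0)$ to a translate of $\Psi$, and $SL_2(\mathbb R)$ is connected. So there is a path $\Psi_\sigma$ of area-preserving $C^{k+\ell}$ diffeomorphisms from the identity to $\Psi$. The path and its inverse are continuous in $C^\ell_{\rm loc}$.

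Let $\Omega$ be a disc containing every $\Psi_\sigma(\mathcal K)$. For large $M$, each map $\Psi_{j/M}\circ\Psi_{(j-1)/M}^{-1}$ is as close to the identity in $C^\ell(\Omega)$ as we wish.

Take $\bar F=-x$ on $[0,2\pi]$. Then $\bar\Phi_{2\pi}=\mathrm{id}$ and $\partial_v\bar X_t=\sin t$, so Theorem 3 realizes each factor. Concatenation gives a $C^k$ force $F^\flat$, equal to $-x$ near both ends, that realizes $\Psi$ on $\mathcal K$ in time $2\pi M$.

**Step 3: Compressing time.** We use the classical lens transform. Choose a smooth $r>0$ on $[0,T/3]$, equal to $1$ near both ends, with $\int r^{-2}=2\pi M$. Put $s(t)=\int_0^tr^{-2}$. If $y''=F^\flat(s,y)$, then $x(t)=r(t)\,y(s(t))$ solves
$$
\ddot x=\frac{\ddot r}{r}\,x+\frac1{r^3}F^\flat\Big(s(t),\frac xr\Big).
$$
This force is admissible and $C^k$. Near both ends it equals $-x$, and there $(x,\dot x)=(y,y')$. It therefore realizes the same map. ∎

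### B.5 Proof of Corollary 2

For a single well $U$, we construct a smooth area-preserving diffeomorphism $\Theta_U$ with $I_U=\pi|\Theta_U|^2$. This is a global form of the isochore Morse lemma [23].

Choose the increasing smooth coordinate $y$ with $U-\min U=y^2/2$. In the $(y,v)$ plane, the energy curves are circles and area has a smooth density $a>0$. Let $\mathsf R_s$ be rotation by the angle $s$, with generator $\partial_\varphi$, and let $\bar a$ be the circular mean of $a$. The smooth function
$$
g=\frac1{2\pi}\int_0^{2\pi}s\,(a-\bar a)\circ\mathsf R_s\,ds
$$
satisfies $\partial_\varphi g=a-\bar a$. Put $a_\sigma=(1-\sigma)a+\sigma\bar a$ and $Y_\sigma=(g/a_\sigma)\partial_\varphi$. Then $\partial_\sigma a_\sigma+\operatorname{div}(a_\sigma Y_\sigma)=0$. So the flow of $Y_\sigma$ preserves each circle and carries $a$ to $\bar a$.

The radial diffeomorphism
$$z\mapsto z\Big(2\int_0^1s\,\bar a(sz)\,ds\Big)^{1/2}$$
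carries $\bar a$ to Lebesgue measure. It is onto because the total area is infinite. The composition of these maps is $\Theta_U$.

Now apply Theorem 4 with $k=\infty$, $\Psi=\Theta_{U_1}^{-1}\circ\Theta_{U_0}$, $\mathcal K=\{I_{U_0}\le I_*\}$, and endpoint forces $-U_0'$ and $-U_1'$. A suitable primitive of $-F$ is the required potential. ∎
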